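\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{algo}{Algorithm}
\newtheorem{exam}{Example}

\def\cH{{\mathcal H}}
\def\bR{{\mathbb R}}
\def\bC{{\mathbb C}}
\def\bZ{{\mathbb Z}}
\def\one{{\mathbf 1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Damped rotations and positive weights: a convergence criterion for explicit gradient schemes on monotone Lipschitz problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study explicit schemes with fixed coefficients, finitely many stages and finite memory for monotone $L$-Lipschitz equations in Hilbert space. The class contains the extrapolated gradient, extragradient, Adams--Bashforth and explicit Runge--Kutta methods. Suppose that a scheme damps slow planar rotations and has positive weights. We prove that it converges weakly on every solvable problem, provided the step size $\lambda$ keeps $\lambda L$ below a constant that depends only on the scheme. This applies, for instance, to the classical fourth-order Runge--Kutta method. The ergodic rate is $O(1/N)$, and the worst-case residual of the last iterate has order $N^{-1/(2s)}$, where $2s$ is the order of the damping. Conversely, suppose that some stage has a negative weight and shares its abscissa, modulo one, with no other stage. Then for every step size the iterates are unbounded on some solvable infinite-dimensional problem. For schemes with nonzero weights and abscissae distinct modulo one, the two conditions are therefore necessary and sufficient for convergence with small steps. Variational inequalities are covered through a standard reformulation.
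\end{abstract}

\section{Introduction}

We work in a real Hilbert space $\cH$ with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Given an operator $F:\cH\to\cH$ and a proper lower semicontinuous convex function $g$, the variational inequality problem is
\begin{equation}\label{vi}
\text{find } x^*\in\cH \quad\text{with}\quad \langle F(x^*),y-x^*\rangle+g(y)-g(x^*)\ge0\quad \forall y\in\cH .
\end{equation}
For $g=0$ this is the equation
\begin{equation}\label{eq}
F(x^*)=0 .
\end{equation}
Problem \eqref{vi} can itself be written as such an equation on $\cH\times\cH$, so we mostly deal with \eqref{eq}. We suppose that a solution exists and that

\smallskip
\textbf{(A1)} $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\cH$;

\textbf{(A2)} $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\cH$, where $L>0$.
\smallskip

The plain gradient step diverges on a planar rotation, whatever the step size. Korpelevich \cite{Kor} repaired this with a second evaluation of $F$. For \eqref{eq} her extragradient method reads
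\begin{equation}\label{eg}
x_{n+1}=x_n-\lambda F\big(x_n-\lambda F(x_n)\big).
\end{equation}
Popov \cite{Pop} and Malitsky \cite{Mal} used past information instead. Chang, Liu, Bai and Yang \cite{CLBY} studied the family
\begin{equation}\label{peg}
y_n=x_n+\delta(x_n-x_{n-1}),\qquad x_{n+1}=\prox_{\lambda g}\big(x_n-\lambda F(y_n)\big)
\end{equation}
with adaptive steps. They proved convergence for $\delta>(\sqrt5-1)/2$, with a correction step when $\delta<1$, and they excluded large steps by running the method on $F=I$. They asked what happens between the two regions, and in particular for which $\delta$ some positive step size is admissible.

Later work has enlarged or determined parameter ranges for several related methods \cite{CLY,She,STV} and has established last-iterate rates \cite{GLG,GTG}. These papers treat one method at a time. Sufficient conditions come from a Lyapunov function built for the method, and necessary conditions typically come from a linear example in the plane. It is natural to ask whether a planar test decides convergence for \emph{every} explicit scheme.

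The known proofs for \eqref{eg} and \eqref{peg} rest on a dissipation of size $\|x_{n+1}-x_n\|^2$ in each step, which absorbs the errors estimated by (A2). This term vanishes in \eqref{peg} at $\delta=1/2$. It also vanishes for every scheme that approximates the flow $\dot x=-F(x)$ to second order. For such schemes there is a well-developed stability theory when $F$ is linear \cite{KS,SS,Tad}. The nonlinear contractivity theory needs implicit methods \cite{BB} or a cocoercive operator \cite{DJ}. Ranocha \cite{Ran} showed that many explicit methods of order at least two can increase the norm on nonlinear semibounded problems. To our knowledge it was not known whether, under (A1) and (A2), the classical fourth-order Runge--Kutta method even has bounded iterates when $\lambda L$ is small.

This paper answers the question for fixed explicit schemes with small constant steps, apart from some degenerate cases. Two conditions appear. Condition (R) says that the scheme damps slow planar rotations. Condition (W) says that each stage enters the update with a positive weight. We prove the following.
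\begin{itemize}
\item Under (R) and (W), there is $\bar\alpha>0$, depending only on the scheme, such that the iterates converge weakly whenever $\lambda L\le\bar\alpha$. The distance to a solution and the residual never grow by more than a factor close to one. We also obtain the ergodic rate and the exact order of the last-iterate rate (Theorems \ref{thm:main} and \ref{thm:erg}, Proposition \ref{prop:rot}).
\item A negative weight, at a stage whose abscissa is not shared modulo one, produces unbounded iterates on some infinite-dimensional problem for every value of $\lambda L$ (Theorem \ref{thm:neg}). Linear tests cannot detect this. It happens for a scheme that coincides with \eqref{eg} on all affine problems, and for the Dormand--Prince formula with a fixed step.
\item If the weights are nonzero and the abscissae are distinct modulo one, then (R) and (W) together are necessary and sufficient (Theorem \ref{thm:iff}).
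\end{itemize}
We do not compute $\bar\alpha$. The sufficiency proof uses multipliers, in the tradition of \cite{ZF,NO,LRP}, and has two main steps. First, monotonicity lets us extend the Lipschitz inequality from first differences to differences of any order. Second, we combine monotonicity inequalities between distant iterates so that they fit the scheme to high order.

Section \ref{sec:pre} collects the tools. Section \ref{sec:scheme} defines the schemes and proves convergence. Section \ref{sec:further} shows why the two conditions are needed. Section \ref{sec:ex} applies the results to specific methods, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We write $\one$ for a vector of ones and $|\cdot|$ for the norm on $\bC^m$, and we regard $\bC$ as a real Hilbert space. Three classical results will be used.

\begin{fact}[Opial \cite{Opi}]\label{f:opial}
Let $\emptyset\ne\mathcal S\subset\cH$. If $\|x_n-x^*\|$ converges for each $x^*\in\mathcal S$, and all weak sequential cluster points of $\{x_n\}$ lie in $\mathcal S$, then $\{x_n\}$ converges weakly to a point of $\mathcal S$.
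\end{fact}

\begin{fact}[Kirszbraun--Valentine \cite{Val}]\label{f:kir}
A nonexpansive map from a subset of $\cH$ into $\cH$ has a nonexpansive extension to $\cH$.
\end{fact}

\begin{fact}[Fej\'er--Riesz theorem for matrices \cite{Ros}]\label{f:fr}
A matrix trigonometric polynomial that is positive semidefinite for all real $\theta$ equals $W(e^{-i\theta})^*W(e^{-i\theta})$ for some matrix polynomial $W$.
\end{fact}

The first lemma extends (A2) to higher differences. Estimate \eqref{avg} in its proof is known from the theory of enlargements of monotone operators; see \cite{BSS,MS}.

\begin{lem}\label{l:rigid}
Let $F$ satisfy (A1) and (A2). Let $y_1,\dots,y_q\in\cH$, and let $a_1,\dots,a_q\in\bR$ have sum zero. Then
\[
\Big\|\sum_i a_iF(y_i)\Big\|^2\le 2L^2\Big\|\sum_i a_iy_i\Big\|^2+16L\sum_{i<j}|a_ia_j|\,\langle F(y_i)-F(y_j),y_i-y_j\rangle .
\]
\end{lem}

\begin{proof}
For a probability vector $\pi$, put $\bar y=\sum\pi_iy_i$, $\bar F=\sum\pi_iF(y_i)$ and
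\[
\mathcal V=\sum_{i<j}\pi_i\pi_j\langle F(y_i)-F(y_j),y_i-y_j\rangle .
\]
For every $z$, (A1) gives
\[
0\le\sum_i\pi_i\langle F(z)-F(y_i),z-y_i\rangle=\langle F(z)-\bar F,z-\bar y\rangle+\mathcal V .
\]
Take $d=F(\bar y)-\bar F$ and $z=\bar y-d/(2L)$. By (A2) the last inner product is at most $-\|d\|^2/(4L)$. Hence
\begin{equation}\label{avg}
\|F(\bar y)-\bar F\|^2\le4L\mathcal V .
\end{equation}
We may assume $\sigma=\sum a_i^+=\sum a_i^->0$. Apply \eqref{avg} to $\pi=a^+/\sigma$ and to $\pi=a^-/\sigma$, and apply (A2) to the two barycenters. This yields
\[
\Big\|\sum a_iF(y_i)\Big\|\le L\Big\|\sum a_iy_i\Big\|+\Big(8L\sum_{i<j}|a_ia_j|\langle F(y_i)-F(y_j),y_i-y_j\rangle\Big)^{1/2},
\]
and it remains to square.
\end{proof}

Let $f=(f_n)_{n\in\bZ}$ with $f_n=(f_{n,1},\dots,f_{n,m})\in\cH^m$. A real matrix polynomial $W(w)=\sum_kW_kw^k$ acts on it by $(Wf)_n=\sum_kW_kf_{n-k}$. A \emph{local form} $Q_n$ is a finite real linear combination of the products $\langle f_{n-k,i},f_{n-k',j}\rangle$ with $k,k'\ge0$, whose coefficients do not depend on $n$.

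On the sequence $f_n=e^{in\theta}u$ with $u\in\bC^m$, a local form takes the constant value $u^*\widehat Q(\theta)u$. Here $\widehat Q$ is a Hermitian trigonometric polynomial with real matrix coefficients. We call it the \emph{symbol} of $Q_n$.

\begin{lem}\label{l:form}
If $\widehat Q(\theta)$ is positive semidefinite for all $\theta$, then there are a real matrix polynomial $W$ and a local form $V_n$ such that, for all sequences $f$,
\[
Q_n=\|(Wf)_n\|^2+V_n-V_{n-1}.
\]
\end{lem}

\begin{proof}
Write the factor in Fact \ref{f:fr} as $W'+iW''$, where $W'$ and $W''$ have real coefficients. Since $\widehat Q$ has real coefficients, $\widehat Q=W'^*W'+W''^*W''$. Let $W$ be $W'$ stacked on $W''$. Then $Q_n-\|(Wf)_n\|^2$ has symbol zero.

Shifting a product in time changes a local form by a difference $V_n-V_{n-1}$ and leaves its symbol unchanged. By such shifts we reach a form $\sum_{k\ge0}\sum_{i,j}(q_k)_{ij}\langle f_{n,i},f_{n-k,j}\rangle$ with $q_0$ symmetric. Its symbol is $q_0+\frac12\sum_{k\ge1}(q_ke^{-ik\theta}+q_k^Te^{ik\theta})$. Hence all $q_k$ vanish.
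\end{proof}

\section{Explicit Extrapolated Gradient Schemes}\label{sec:scheme}

A \emph{scheme} with $m$ stages and memory $r$ consists of \emph{weights} $b\in\bR^m$ with $b^T\one=1$ and matrices $A_0,\dots,A_r\in\bR^{m\times m}$, where $A_0$ is strictly lower triangular.

\vskip3mm\hrule
\begin{algo}[Explicit scheme for \eqref{eq}]\label{algo}\
\begin{description}
\item[Step 0.] Choose $x_0\in\cH$ and $\lambda>0$. Set $f_k=0$ for $k<0$, and set $n=0$.
\item[Step 1.] For $i=1,\dots,m$ compute
\begin{equation}\label{stage}
y_{n,i}=x_n-\sum_{k=0}^r(A_kf_{n-k})_i
\end{equation}
and $f_{n,i}=\lambda F(y_{n,i})$.
\item[Step 2.] Compute
\begin{equation}\label{update}
v_n=\sum_{i=1}^mb_if_{n,i},\qquad x_{n+1}=x_n-v_n .
\end{equation}
Increase $n$ by one and go to Step 1.
\end{description}
\end{algo}
\hrule\vskip3mm

Explicit Runge--Kutta methods are the case $r=0$. Method \eqref{peg} with $g=0$ is the case $m=r=1$, $A_1=\delta$. We put
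\[
\alpha=\lambda L,\qquad B=\diag(b),\qquad A(w)=\sum_kA_kw^k,\qquad c=A(1)\one ,
\]
and call $c_1,\dots,c_m$ the \emph{abscissae}. In this section $C$ denotes positive constants that depend only on the scheme.

Take $\cH=\bC$ and $\lambda F(x)=zx$. Then \eqref{stage} and \eqref{update} give
\begin{equation}\label{gen}
\sum_{n\ge0}x_nw^n=\frac{x_0}{\chi(w,z)},\qquad \chi(w,z)=1-w+wz\,b^T\big(I+zA(w)\big)^{-1}\one .
\end{equation}
For small $z$, the function $\chi(\cdot,z)$ has a unique zero near $1$, which we denote by $1/R(z)$. The function $R$ is analytic with real Taylor coefficients, and $R(z)=1-z+(b^Tc)z^2+O(z^3)$. Thus $|R(iy)|^2$ is an even analytic function of the real variable $y$. Our two conditions are as follows.

\smallskip
\textbf{(R)} $|R(iy)|^2=1-\rho\,y^{2s}+O(y^{2s+2})$ for some $\rho>0$ and some integer $s\ge1$.

\textbf{(W)} $b_i>0$ for $i=1,\dots,m$.
\smallskip

We first record that the operator values vary slowly.

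\begin{lem}\label{l:slow}
Fix an integer $\ell\ge0$. If $\alpha$ is small enough, then for all $n,n'\ge0$ with $|n-n'|\le\ell$ and all $i$,
\[
\|y_{n',i}-x_n\|\le C\|v_n\|,\qquad \|f_{n',i}-v_n\|+\|\lambda F(x_n)-v_n\|\le C\alpha\|v_n\| .
\]
The constant and the bound on $\alpha$ depend only on the scheme and on $\ell$.
\end{lem}

\begin{proof}
Let $\phi_n=\max_i\|f_{n,i}\|$. We show by induction that $\phi_{n-1}/2\le\phi_n\le2\phi_{n-1}$ for $n\ge1$. By \eqref{stage}, \eqref{update} and the induction hypothesis,
\[
\|y_{n,i}-y_{n-1,j}\|\le C\max_{0\le k\le r+1}\phi_{n-k}\le2^rC\max\{\phi_n,\phi_{n-1}\}.
\]
For small $\alpha$, (A2) then gives $|\phi_n-\phi_{n-1}|\le\frac12\max\{\phi_n,\phi_{n-1}\}$, which closes the induction.

It follows that $x_n$ and the points $y_{n',i}$ with $|n-n'|\le\ell$ lie within $C\phi_n$ of each other. The values of $\lambda F$ at these points differ by at most $C\alpha\phi_n$. Since $b^T\one=1$, they also differ from $v_n$ by at most $C\alpha\phi_n$. In particular $\phi_n\le2\|v_n\|$ for small $\alpha$.
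\end{proof}

Set $E_n=\sum_ib_i\langle f_{n,i},\,y_{n,i}-\frac12(x_n+x_{n+1})\rangle$. By \eqref{update}, for every $x\in\cH$,
\begin{equation}\label{energy}
\tfrac12\|x_{n+1}-x\|^2+\sum_ib_i\langle f_{n,i},y_{n,i}-x\rangle=\tfrac12\|x_n-x\|^2+E_n .
\end{equation}

\begin{rem}\label{r:first}
Lemma \ref{l:slow} gives $E_n=(\frac12-b^Tc+O(\alpha))\|v_n\|^2$ for $n\ge r$. Condition (R) holds with $s=1$ exactly when $b^Tc>\frac12$. In that case, if the weights are nonnegative, \eqref{energy} gives Fej\'er monotonicity and $\sum\|v_n\|^2<\infty$ for small $\alpha$. This is the familiar argument behind \eqref{eg} and \eqref{peg}. For $s\ge2$ we have $b^Tc=\frac12$, and the argument gives no sign for $E_n$.
\end{rem}

\subsection{Convergence Analysis}

Throughout this subsection we assume (R) and (W). For an arbitrary two-sided sequence $f$, the linear relations \eqref{stage} and \eqref{update} determine $x$ and $y$ up to a common additive constant. A finite combination of the points $x_n$ and $y_{n,i}$ whose coefficients sum to zero is therefore a finite combination of the $f_{n,i}$. In particular $E_n$ is a local form.

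Let $w=e^{-i\theta}\neq1$. For $f_n=e^{in\theta}u$ we may take $x_n=-\frac{w}{1-w}b^Tf_n$ and $y_n=e^{in\theta}Y$, where
\[
Y=-G(w)u,\qquad G(w)=A(w)+\frac{w}{1-w}\,\Pi_0,\qquad \Pi_0=\one b^T .
\]

\begin{lem}\label{l:split}
Let $Z(w)=w-1+O((w-1)^2)$ be the local inverse of $z\mapsto1/R(z)$. Near $w=1$ there is an analytic family of projections $\Pi(w)$, with real Taylor coefficients and $\Pi(1)=\Pi_0$, such that $\Pi$ commutes with $G$, $G\Pi=-\Pi/Z$, and $G(I-\Pi)$ is bounded. Moreover, for small $\theta$,
\[
-\re Z(e^{-i\theta})\ge C^{-1}\theta^{2s}.
\]
\end{lem}

\begin{proof}
The real matrix polynomial $(1-w)G(w)$ equals the rank-one projection $\Pi_0$ at $w=1$. Let $\Pi(w)$ be its spectral projection for the simple eigenvalue near $1$. Then $(1-w)G(I-\Pi)$ is analytic and vanishes at $w=1$, so $G(I-\Pi)$ is bounded.

The vector $q=(I+ZA)^{-1}\one$ satisfies $(I+ZG)q=\chi(w,Z)\one/(1-w)=0$. Hence $(w-1)/Z$ is an eigenvalue of $(1-w)G$. It tends to $1$ as $w\to1$, so $G\Pi=-\Pi/Z$.

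Finally write $Z(e^{-i\theta})=a+iy$, so that $y=-\theta+O(\theta^2)$. We have $\log|R(a+iy)|=0$ and $R'(0)/R(0)=-1$. The mean value theorem gives
\begin{equation}\label{ZR}
\re Z(e^{-i\theta})=(1+o(1))\log|R(iy)|\qquad(\theta\to0).
\end{equation}
The last assertion now follows from (R).
\end{proof}

The next lemma chooses the coefficients with which the monotonicity inequalities will be combined. It is here that the weights must be strictly positive.

\begin{lem}\label{l:mult}
Let $\gamma\in\{0,1\}$. There are an integer $\ell\ge s+1$ and real $m\times m$ matrices $M_k=M_{-k}^T$, $|k|\le\ell$, with the following properties.
\begin{itemize}
\item[(i)] All entries of the $M_k$ are negative, except the diagonal entries of $M_0$, and $\sum_kM_k\one=\gamma b$.
\item[(ii)] Near $\theta=0$ we have $M(\theta):=\sum_kM_ke^{-ik\theta}=T(\theta)+O(|\theta|^{2s+3})$. Here $T$ is Hermitian and bounded, $T\Pi=\Pi^*T$, and
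\[
Y^*TY\ge C^{-1}(\gamma+\theta^2)|Y|^2\qquad\text{whenever }\Pi Y=Y .
\]
\end{itemize}
\end{lem}

\begin{proof}
With $\Pi=\Pi(e^{-i\theta})$, put
\[
U=\Pi_0\Pi+(I-\Pi_0)(I-\Pi),\qquad d_\ell(\theta)=\frac1{2\ell+1}\sum_{|k|\le\ell}e^{-ik\theta},
\]
\[
T_0=(1+\gamma)B-d_\ell(\theta)\,bb^T,\qquad T=U^*T_0U .
\]
Then $U=I$ at $\theta=0$, and $U\Pi=\Pi_0U$. Also $T_0\Pi_0=(1+\gamma-d_\ell)bb^T$. Consequently
\[
T\Pi=(1+\gamma-d_\ell)\,U^*bb^TU
\]
is Hermitian, which means $T\Pi=\Pi^*T$. If $\Pi Y=Y$, then $UY=\one\,b^TUY$, so $|b^TUY|\ge C^{-1}|Y|$. For fixed $\ell\ge1$ we have $1-d_\ell(\theta)\ge C^{-1}\theta^2$ near $0$. Thus $T$ has the properties listed in (ii).

It remains to match the Taylor expansion of $T$ by a polynomial with the signs in (i). In this step the constants do not depend on $\ell$. Let
\[
X=T-T_0=(1+\gamma)(U^*BU-B)-d_\ell\,(U^*bb^TU-bb^T).
\]
The two matrix differences on the right vanish at $\theta=0$ and do not depend on $\ell$. Also $|d_\ell^{(j)}|\le\ell^j$. Hence the matrices
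\[
\mu_j=(i/\ell)^jX^{(j)}(0),\qquad 0\le j\le2s+2,
\]
satisfy $\mu_0=0$ and $\|\mu_j\|\le C/\ell$. Since $X$ is Hermitian and $X(-\theta)=\overline{X(\theta)}$, they are real and $\mu_j^T=(-1)^j\mu_j$.

We look for a matrix polynomial $p$ of degree at most $2s+2$ such that the matrices $X_k=p(k/\ell)/(2\ell+1)$ satisfy
\begin{equation}\label{mom}
\sum_{|k|\le\ell}(k/\ell)^jX_k=\mu_j,\qquad0\le j\le2s+2 .
\end{equation}
As $\ell\to\infty$, the matrix of this linear system tends to the Gram matrix $(\frac12\int_{-1}^1t^{j+j'}dt)_{j,j'}$, which is invertible. So for large $\ell$ there is a unique solution. It is real and satisfies $\|X_k\|\le C/\ell^2$. By uniqueness, $X_{-k}=X_k^T$. Define
\[
M_0=(1+\gamma)B-\frac{bb^T}{2\ell+1}+X_0,\qquad M_k=-\frac{bb^T}{2\ell+1}+X_k\quad(0<|k|\le\ell).
\]
By \eqref{mom}, $M$ and $T$ have the same derivatives at $0$ up to order $2s+2$. In particular $\sum_kM_k\one=T_0(0)\one=\gamma b$. By (W), the entries of $bb^T/(2\ell+1)$ exceed those of $X_k$ once $\ell$ is large. We fix such an $\ell$.
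\end{proof}

Next we define a difference operator of order $s+1$ adapted to the scheme. Let $P_1(w)$ be the Taylor polynomial of degree $s$ of $I-\Pi(w)$ at $w=1$, and let
\[
P(w)=\begin{pmatrix}P_1(w)\\(1-w)^{s+1}I\end{pmatrix}.
\]
This is a real matrix polynomial with $P(1)\one=0$. So each component of $(Pf)_n$ is a combination of the kind treated in Lemma \ref{l:rigid}.

\begin{lem}\label{l:freq}
Let $\gamma$ and $M$ be as in Lemma \ref{l:mult}. There are $t,\varepsilon>0$ such that for all $w=e^{-i\theta}\ne1$, all $u\in\bC^m$ and $Y=-G(w)u$,
\begin{equation}\label{freq}
-\re u^*MY+t|Pu|^2\ge\varepsilon|PY|^2+\gamma\varepsilon|1-w|^{2s-2}|b^Tu|^2 .
\end{equation}
\end{lem}

\begin{proof}
First let $|\theta|\le\theta_0$, with $\theta_0$ small. Write $u=u'+u''$ and $Y=Y'+Y''$, where $u'=\Pi u$ and $Y'=\Pi Y$. Lemma \ref{l:split} and the definition of $P$ give
\[
u'=ZY',\qquad |Y''|\le C|u''|,\qquad |u''|\le|P_1u|+C|\theta|^{s+1}|u|\le C|Pu| .
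\]
Since $T\Pi=\Pi^*T$, the cross terms vanish in $u^*TY$, so $u^*TY=\overline Z\,Y'^*TY'+u''^*TY''$. By Lemmas \ref{l:split} and \ref{l:mult}(ii),
\begin{align*}
-\re u^*MY&\ge-(\re Z)\,Y'^*TY'-C|u''|^2-C|\theta|^{2s+3}\big(|Y'|+|u''|\big)^2\\
&\ge C^{-1}(\gamma+\theta^2)\theta^{2s}|Y'|^2-C|Pu|^2,
\end{align*}
provided $\theta_0$ is small enough.

On the other hand, $|PY|\le|Y''|+C|\theta|^{s+1}|Y|$ and $|u|\le C|\theta||Y'|+|u''|$. Hence
\[
|PY|^2+\gamma|1-w|^{2s-2}|b^Tu|^2\le C(\gamma+\theta^2)\theta^{2s}|Y'|^2+C|Pu|^2 .
\]
So \eqref{freq} holds on this range for a small $\varepsilon$ and all large $t$.

For $\theta_0\le|\theta|\le\pi$ we have $|Pu|\ge|1-w|^{s+1}|u|\ge C^{-1}|u|$. All other terms in \eqref{freq} are at most $C|u|^2$ in absolute value. It suffices to increase $t$.
\end{proof}

We now return to the iterates. Write $\nabla v_n=v_n-v_{n-1}$.

\begin{lem}\label{l:main}
If $\alpha$ is small enough, the sequences of Algorithm \ref{algo} satisfy, for $0\le k\le N$,
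\begin{align}
\sum_{n=k}^{N-1}\big(E_n+C^{-1}\|\nabla^{s-1}v_n\|^2\big)&\le C\|v_k\|^2,\label{est1}\\
\|v_N\|&\le(1+C\alpha)\|v_k\|.\label{est0}
\end{align}
\end{lem}

\begin{proof}
Fix $\gamma\in\{0,1\}$ and the objects of Lemmas \ref{l:mult} and \ref{l:freq}. We call $a=(n,i)$ a node. To distinct nodes $a=(n,i)$ and $a'=(n',j)$ with $|n-n'|\le\ell$ we assign the number
\[
\omega_{aa'}=\omega_{a'a}=\frac{-(M_{n-n'})_{ij}}{\ell+1-|n-n'|}>0 .
\]
Let $\sum^{(n)}$ denote the sum over unordered pairs of distinct nodes with time indices in $[n-\ell,n]$. Define the local form
\[
D_n={\sum}^{(n)}\omega_{aa'}\langle f_a-f_{a'},y_a-y_{a'}\rangle .
\]
A pair with time lag $q$ has $\ell+1-|q|$ translates in this window. So on $f_n=e^{in\theta}u$ the form $D_n$ takes the value
\[
-\frac12\sum_{q,i,j}(M_q)_{ij}\re\Big[\overline{(u_i-w^qu_j)}\,(Y_i-w^qY_j)\Big]=\re u^*(M-\gamma B)Y,
\]
where we used Lemma \ref{l:mult}(i). By \eqref{energy} with $x=0$, the form $E_n$ takes the value $\re u^*BY$. Therefore the local form
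\[
Q_n=-D_n-\gamma E_n+t\|(Pf)_n\|^2-\varepsilon\|(Py)_n\|^2-\gamma\varepsilon\|\nabla^{s-1}v_n\|^2
\]
has a positive semidefinite symbol. For $w\neq1$ this is \eqref{freq}, and for $w=1$ it follows by continuity. Lemma \ref{l:form} gives
\begin{equation}\label{sos}
Q_n=\|(Wf)_n\|^2+V_n-V_{n-1}.
\end{equation}

Fix $n_0$ so that for $n\ge n_0$ all terms in \eqref{sos} involve only nonnegative time indices. For the sequences of Algorithm \ref{algo} and $n\ge n_0$, each term of $D_n$ is nonnegative by (A1). Apply Lemma \ref{l:rigid} to the operator $\lambda F$ and to each row of $P$. Since $\ell\ge s+1$, every pair that occurs has a positive coefficient in $D_n$. We obtain
\[
\|(Pf)_n\|^2\le2\alpha^2\|(Py)_n\|^2+C\alpha D_n .
\]
Let $\alpha$ be so small that $2t\alpha^2\le\varepsilon$ and $Ct\alpha\le1$. Then \eqref{sos} implies
\begin{equation}\label{lyap}
V_n-V_{n-1}\le-\gamma\big(E_n+\varepsilon\|\nabla^{s-1}v_n\|^2\big),\qquad n\ge n_0 .
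\end{equation}

\emph{Proof of \eqref{est0}.} Take $\gamma=0$. Let $\kappa$ be the value of $V_n$ on the constant real sequence $f_{n,i}=1$. We claim that $\kappa>0$.

On this constant sequence $D_n=0$, $Pf=0$ and $V_n=V_{n-1}$. So \eqref{sos} reads $-\varepsilon\|(Py)_n\|^2=\|(Wf)_n\|^2$, and both sides vanish.

Now use the real sequence $f_a=\tau_a$, where $\tau_{(n,i)}=n+c_i$. Its first difference in time is the constant sequence, so $Pf$, $Py$ and $Wf$ do not depend on $n$. Within the window of $D_n$, \eqref{stage} and \eqref{update} give $y_a-y_{a'}=-n(\tau_a-\tau_{a'})+O(1)$ as $n\to\infty$. Also $V_n$ is a quadratic polynomial in $n$ with leading coefficient $\kappa$. Comparing the terms of order $n$ in \eqref{sos}, we find
\[
2\kappa={\sum}^{(0)}\omega_{aa'}(\tau_a-\tau_{a'})^2>0 .
\]

For the actual iterates, Lemma \ref{l:slow} gives $V_n=(\kappa+O(\alpha))\|v_n\|^2$ for $n\ge n_0$. By \eqref{lyap}, $V_n$ is nonincreasing on this range. This proves \eqref{est0} for $k\ge n_0$. Lemma \ref{l:slow} covers the first $n_0$ steps.

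\emph{Proof of \eqref{est1}.} Take $\gamma=1$ and sum \eqref{lyap} over $\max\{k,n_0\}\le n<N$. By Lemma \ref{l:slow} and \eqref{est0}, the two boundary terms are at most $C\|v_k\|^2$ in absolute value. The same bound holds for each of the at most $n_0$ remaining terms in \eqref{est1}.
\end{proof}

\begin{thm}\label{thm:main}
Let the scheme satisfy (R) and (W). There are $\bar\alpha,C>0$, depending only on the scheme, with the following property. Let $F$ satisfy (A1) and (A2), let $F(x^*)=0$, and let $\alpha=\lambda L\le\bar\alpha$. Then the sequence $\{x_n\}$ of Algorithm \ref{algo} converges weakly to a solution of \eqref{eq}. For $0\le k\le N$,
\begin{equation}\label{stab}
\|x_N-x^*\|\le(1+C\alpha^2)\|x_k-x^*\|,\qquad \|F(x_N)\|\le(1+C\alpha)\|F(x_k)\|,
\end{equation}
and for $N\ge1$,
\begin{equation}\label{last}
\|F(x_N)\|\le\frac{C\,\|x_0-x^*\|}{\lambda\,N^{1/(2s)}} .
\end{equation}
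\end{thm}

\begin{proof}
The second bound in \eqref{stab} follows from \eqref{est0} and Lemma \ref{l:slow}. Summing \eqref{energy} and using \eqref{est1}, we get for all $x\in\cH$
\begin{equation}\label{sum}
\tfrac12\|x_N-x\|^2+\sum_{n=k}^{N-1}\Big(\sum_ib_i\langle f_{n,i},y_{n,i}-x\rangle+C^{-1}\|\nabla^{s-1}v_n\|^2\Big)\le\tfrac12\|x_k-x\|^2+C\|v_k\|^2 .
\end{equation}
For $x=x^*$ all terms on the left are nonnegative, and $\|v_k\|\le2\lambda\|F(x_k)\|\le2\alpha\|x_k-x^*\|$. This gives the first bound in \eqref{stab}. With $d_0=\|x_0-x^*\|$, it also gives
\begin{equation}\label{l2}
\sup_n\|x_n-x^*\|\le Cd_0,\qquad\sum_{n\ge0}\|\nabla^{s-1}v_n\|^2\le Cd_0^2 .
\end{equation}

To prove \eqref{last} we interpolate between these two bounds. Let $\mathsf S$ be the forward shift on sequences indexed by $n\ge0$. For an integer $h\ge1$, let $\mathsf A=h^{-1}\sum_{j<h}\mathsf S^j$. Then $I-\mathsf A=\mathsf K(I-\mathsf S)$, where $\mathsf K=h^{-1}\sum_{j<h}\sum_{l<j}\mathsf S^l$ has norm at most $h$ on $\ell^2$. Hence
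\[
v=\sum_{j=0}^{s-2}(I-\mathsf A)^j\mathsf Av+\mathsf K^{s-1}(I-\mathsf S)^{s-1}v .
\]
Since $(\mathsf Av)_n=(x_n-x_{n+h})/h$, the first sum is at most $Cd_0/h$ in the supremum norm. By \eqref{l2}, the last term is at most $Ch^{s-1}d_0$ in $\ell^2$. Thus
\[
\min_{0\le n\le N}\|v_n\|\le Cd_0\big(h^{-1}+h^{s-1}N^{-1/2}\big).
\]
Choose $h=\lceil N^{1/(2s)}\rceil$. Then \eqref{est0} and Lemma \ref{l:slow} give \eqref{last}.

Finally, \eqref{sum} gives $\|x_N-x^*\|^2\le\|x_k-x^*\|^2+C\|v_k\|^2$ for $N\ge k$, and $v_k\to0$. So $\|x_n-x^*\|$ converges for every solution $x^*$. Let $\bar x$ be a weak sequential cluster point of $\{x_n\}$. For each $x$ we have $\langle F(x),x-x_n\rangle\ge\langle F(x_n),x-x_n\rangle\to0$, and hence $\langle F(x),x-\bar x\rangle\ge0$. Taking $x=\bar x-\sigma F(\bar x)$ and letting $\sigma\downarrow0$ shows that $F(\bar x)=0$. Fact \ref{f:opial} completes the proof.
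\end{proof}

\subsection{Ergodic Convergence Rate}

The exponent in \eqref{last} depends on $s$. The rate of the averaged stages does not.

\begin{thm}\label{thm:erg}
Under the assumptions of Theorem \ref{thm:main}, the averages $\hat y_N=\frac1N\sum_{n<N}\sum_ib_iy_{n,i}$ satisfy
\[
\langle F(x),\hat y_N-x\rangle\le\frac{\|x_0-x\|^2+C\lambda^2\|F(x_0)\|^2}{2\lambda N}\qquad\forall x\in\cH,\ N\ge1 .
\]
\end{thm}

\begin{proof}
By (A1), $\langle f_{n,i},y_{n,i}-x\rangle\ge\lambda\langle F(x),y_{n,i}-x\rangle$. Insert this in \eqref{sum} with $k=0$, and use $\|v_0\|\le2\lambda\|F(x_0)\|$.
\end{proof}

\subsection{Application to Variational Inequalities}

For general $g$ we use the proximal augmented Lagrangian reformulation; see \cite{DKJ} for the case of minimization. On $\cH\times\cH$ define
\[
\mathcal F(x,u)=\big(F(x)+L(x+u-p),\ L(p-x)\big),\qquad p=\prox_{g/L}(x+u).
\]
One value of $\mathcal F$ costs one value of $F$ and one proximal step.

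\begin{cor}
Let the scheme satisfy (R) and (W), let $F$ satisfy (A1) and (A2), and let $x^*$ solve \eqref{vi}. Apply Algorithm \ref{algo} to $\mathcal F$ with $3\lambda L\le\bar\alpha$, and call the iterates $(x_n,u_n)$. Then $\{x_n\}$ converges weakly to a solution of \eqref{vi}. For $N\ge1$, the point $p_N=\prox_{g/L}(x_N+u_N)$ satisfies
\[
\dist\big(0,F(p_N)+\partial g(p_N)\big)\le\frac{C\,\|(x_0-x^*,\,u_0+F(x^*)/L)\|}{\lambda\,N^{1/(2s)}} .
\]
\end{cor}

\begin{proof}
Put $q=x+u-p$, so that $\mathcal F(x,u)=(F(x)+Lq,\,Lu-Lq)$ and $Lq\in\partial g(p)$. The map $x+u\mapsto q$ is firmly nonexpansive. Hence $\mathcal F$ is $3L$-Lipschitz. Writing $\Delta$ for the difference between two points, we also get
\[
\langle\Delta\mathcal F,(\Delta x,\Delta u)\rangle\ge L\big(\langle\Delta q,\Delta x+\Delta u\rangle-2\langle\Delta q,\Delta u\rangle+\|\Delta u\|^2\big)\ge L\|\Delta q-\Delta u\|^2\ge0 .
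\]
The zeros of $\mathcal F$ are the pairs $(x,-F(x)/L)$ with $x$ a solution of \eqref{vi}. Finally,
\[
\|F(p)+Lq\|\le\|F(x)+Lq\|+L\|p-x\|\le\sqrt2\,\|\mathcal F(x,u)\|.
\]
Now apply Theorem \ref{thm:main}.
\end{proof}

\section{Further Discussion}\label{sec:further}

We turn to the necessity of the two conditions. Planar rotations show that (R) is needed and that the exponent in \eqref{last} is exact.

\begin{prop}\label{prop:rot}
Consider any scheme, fix $\lambda,L>0$, and let $\cH=\bC$, $\lambda F(x)=iyx$ and $x_0\neq0$. The only solution is $0$, and (A1) and (A2) hold for $0<y\le\lambda L$.
\begin{itemize}
\item[(i)] If (R) fails, then $x_n\not\to0$ for every small $y>0$.
\item[(ii)] If (R) holds and $y=N^{-1/(2s)}$, then $|F(x_N)|\ge C^{-1}|x_0|/(\lambda N^{1/(2s)})$ for all large $N$.
\end{itemize}
\end{prop}

\begin{proof}
For small $z$ we have $\chi(w,z)=1-w+O(z)$ on $|w|\le2$. By Rouch\'e's theorem, $1/R(z)$ is the only zero in this disc. So $(1-Rw)/\chi$ is analytic there and equals $1+O(z)$. Cauchy's estimates and \eqref{gen} give $x_n=x_0R(z)^n(1+O(z))$, uniformly in $n$.

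If (R) fails, then $|R(iy)|\ge1$ for all small $y$, by analyticity. This proves (i). In case (ii), $|R(iy)|^N\to e^{-\rho/2}$.
\end{proof}

The obstruction caused by a negative weight is nonlinear. In the theory of contractivity it is classical to damp a single stage and to extend the resulting data to a monotone operator \cite{BB,HS}. We use this device, but we must sustain the growth over very many steps while keeping the Lipschitz constant small. We begin with a scalar estimate.

\begin{lem}\label{l:scalar}
Fix a scheme and a stage $p$. Let $x_0\in\bC\setminus\{0\}$, and define sequences in $\bC$ by \eqref{stage}, \eqref{update} and
\[
f_{n,j}=zy_{n,j}\quad(j\neq p),\qquad f_{n,p}=zy_{n,p}+\eta_nx_n\qquad(n\ge0),
\]
with $f_n=0$ for $n<0$. Suppose that $|z|\le\varrho$ and $0\le\eta_n\le\varrho$, where $\varrho$ is small. Then $y_{n,j}=x_n(1+O(\varrho))$ and
\begin{align*}
x_{n+1}&=x_n\exp\big(-z-b_p\eta_n+O(\varrho^2)\big)&&(n\ge0),\\
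y_{n,j}&=x_n\exp\Big(-zc_j+O\big(\varrho^2+\max_{0\le k\le r}\eta_{n-k}\big)\Big)&&(n\ge r).
\end{align*}
The implied constants depend only on the scheme.
\end{lem}

\begin{proof}
We prove $|y_{n,j}|\le2|x_n|$ and $\frac12\le|x_{n+1}/x_n|\le2$ by induction, in the order of computation. These bounds at earlier indices show that each $f_{n-k,i}$ used in \eqref{stage} or \eqref{update} has modulus at most $3\cdot2^r\varrho|x_n|$. Hence $y_{n,j}$ and $x_{n+1}$ equal $x_n(1+O(\varrho))$, which closes the induction.

It follows that $f_{n-k,i}=x_n(z+O(\varrho^2))$ for $0\le k\le\min\{n,r\}$, with the additional term $\eta_{n-k}x_n$ when $i=p$. Substitute this in \eqref{stage} and \eqref{update}.
\end{proof}

\begin{thm}\label{thm:neg}
Suppose that a scheme has a stage $p$ with $b_p<0$ and $c_p-c_j\notin\bZ$ for all $j\ne p$. Then for all $\lambda,L>0$ there are a separable Hilbert space, an operator $F$ satisfying (A1), (A2) and $F(0)=0$, and a point $x_0$, such that the sequence $\{x_n\}$ of Algorithm \ref{algo} is unbounded.
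\end{thm}

\begin{proof}
By scaling, we may take $\lambda=1$ and $L=\alpha$. Fix $K>1$. We first build an example in which the distance to $0$ grows from at most $\sqrt2$ to at least $K/2$. In this proof the constants may also depend on $\alpha$ and $K$. All asymptotic statements refer to a parameter $\omega\downarrow0$. Put
\[
\Lambda=\log(1/\omega),\qquad N_1=\lceil\omega^{-3/2}\rceil,\qquad N_2=\lceil\omega^{-7/4}\rceil .
\]

\emph{Step 1: a growing component.} Let $\eta_n=\eta/n$ for $N_1\le n<N_2$, and $\eta_n=0$ otherwise. We choose $\eta$ so that $|b_p|\sum_n\eta_n=\log K$. Then $\eta$ is of exact order $1/\Lambda$, and $\omega^2\le\eta_n\le\omega$ for $N_1\le n<N_2$.

In $\cH_1=L^2([0,1];\bC)$, define $x_n(\xi)$ and $y_{n,j}(\xi)$ as in Lemma \ref{l:scalar}, with $z=i\omega\xi$ and $x_0(\xi)=1$. Put $e_{n,p}=\eta_nx_n$, and $e_{n,j}=0$ for $j\ne p$. Let $h_n=\exp(|b_p|\sum_{k<n}\eta_k)\in[1,K]$. Since $N_2\omega^2\to0$, uniformly for $n\le N_2$ and $\xi\in[0,1]$,
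\begin{equation}\label{profile}
x_n(\xi)=h_ne^{-i\omega\xi n}+o(1),\qquad y_{n,j}(\xi)=h_ne^{-i\omega\xi n}+o(1).
\end{equation}
In particular $\|x_{N_2}\|\ge K/2$.

\emph{Step 2: a component that separates the stages.} Let $J$ be the set of numbers $\nu=2^{-l}$, $l\in\bZ$, that lie in $[\omega,\omega^{1/2}]$. For small $\omega$ it has at most $\Lambda$ elements. In $\cH_2=\bC^J$, define $x_n'(\nu)$ and $y_{n,j}'(\nu)$ as in Lemma \ref{l:scalar}, with $z=i\nu+\nu^2$, all $\eta_n$ replaced by $0$, and $x_0'(\nu)=\Lambda^{-1/2}$. Let $\Gamma=\diag(\nu^2)$.

We consider the nodes $(n,j)$ with $0\le n<N_2$. We add one node $*$, at which $y$, $y'$ and $e$ all vanish. For two nodes put
\[
\Theta_{aa'}=\langle\Gamma(y_a'-y_{a'}'),\,y_a'-y_{a'}'\rangle\ge0 .
\]

\emph{Step 3: the main inequality.} We claim that, for small $\omega$ and all nodes $a\ne a'$,
\begin{equation}\label{claim}
I_{aa'}:=\langle e_a,y_{a'}-y_a\rangle+\frac4\alpha\|e_a\|^2\le\frac14\Theta_{aa'} .
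\end{equation}
This is trivial unless $a=(n,p)$ with $N_1\le n<N_2$. For $a'\neq*$, write $a'=(n+k,j)$.

Suppose first that $a'=*$ or $|k|>n/2$. In the latter case $\omega|k|\ge\omega^{-1/2}/2$, so $\int_0^1e^{-i\omega\xi k}d\xi=o(1)$. In both cases \eqref{profile} gives $I_{aa'}=\eta_n(-h_n^2+o(1))<0$.

Now let $|k|\le n/2$. We have $\eta_{n'}\le3\eta_n$ for $n'\ge n/2-r$. Also $\omega^2\le\eta_n$ and $\eta_n(1+|k|)\le\eta=o(1)$. So Lemma \ref{l:scalar} gives
\[
\frac{y_{a'}(\xi)}{x_n(\xi)}=e^{-i\omega\xi(k+c_j)}+O\big(\eta_n(1+|k|)\big).
\]
Replacing $k+c_j$ by $k$ changes the real part by $O(\omega^2(1+|k|))$. The case $k=0$, $j=p$ of this computation gives $\re(y_a/x_n)=1+O(\eta_n)$. Furthermore $\frac12\le|x_n(\xi)|\le2K$, and
\[
\int_0^1(1-\cos\omega\xi k)\,d\xi\ge C^{-1}\min\{1,\omega^2k^2\}.
\]
Therefore
\begin{equation}\label{Ibound}
I_{aa'}\le\eta_n\Big(C\eta_n(1+|k|)-C^{-1}\min\{1,\omega^2k^2\}\Big).
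\end{equation}

If $|k|\ge\sqrt n$, then $\eta_n(1+|k|)\le2\eta k^2n^{-3/2}\le2\eta\,\omega^2k^2$, because $n^{3/2}\ge\omega^{-9/4}$. We also have $\eta_n(1+|k|)\le\eta$. Since $\eta\to0$, \eqref{Ibound} gives $I_{aa'}<0$.

If $|k|<\sqrt n$, then \eqref{Ibound} gives
\begin{equation}\label{Ismall}
I_{aa'}\le\frac{C(1+|k|)}{\Lambda^2n^2}.
\end{equation}
Since $\omega^{7/8}\le n^{-1/2}\le\omega^{3/4}$, there is $\nu\in J$ with $\frac12<\nu\sqrt n\le1$. Put $\tau=k+c_j-c_p$. The hypothesis on the abscissae and $a'\ne a$ imply $|\tau|\ge C^{-1}(1+|k|)$. For small $\omega$ we also have $\nu|\tau|\le2$. Lemma \ref{l:scalar} with $\varrho=2\nu$ and $n\nu^2\le1$ gives
\[
|y_a'(\nu)|\ge C^{-1}\Lambda^{-1/2},\qquad \frac{y'_{a'}(\nu)}{y'_a(\nu)}=e^{-i\nu\tau}+O\big(\nu^2(1+|k|)\big).
\]
Hence
\[
\Theta_{aa'}\ge\nu^2|y'_{a'}(\nu)-y'_a(\nu)|^2\ge\frac{\nu^4(1+|k|)^2}{C\Lambda}\ge\frac{1+|k|}{16\,C\Lambda n^2}.
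\]
As $\Lambda\to\infty$, comparison with \eqref{Ismall} proves \eqref{claim}.

\emph{Step 4: the operator.} In $\cH_1\times\cH_2$ put $\mathbf y_a=(y_a,y_a')$ and $\mathbf e_a=(e_a,\Gamma y_a')$. Adding \eqref{claim} for $(a,a')$ and for $(a',a)$ gives
\[
\frac2\alpha\|e_a-e_{a'}\|^2\le\langle e_a-e_{a'},y_a-y_{a'}\rangle+\frac12\Theta_{aa'} .
\]
For $\omega\le\alpha/4$ we also have $\frac2\alpha\|\Gamma(y_a'-y_{a'}')\|^2\le\frac12\Theta_{aa'}$. Thus
\[
\langle\mathbf e_a-\mathbf e_{a'},\mathbf y_a-\mathbf y_{a'}\rangle\ge\frac2\alpha\|\mathbf e_a-\mathbf e_{a'}\|^2 .
\]
This says that $\mathbf y_a\mapsto\mathbf y_a-\frac4\alpha\mathbf e_a$ is a well-defined nonexpansive map. Let $\mathcal N$ be a nonexpansive extension, as in Fact \ref{f:kir}.

Let $S$ be the skew operator that multiplies by $i\omega\xi$ on $\cH_1$ and by $i\nu$ on $\cH_2$. Define
\[
F_K=S+\frac\alpha4(I-\mathcal N).
\]
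This operator is monotone, and it is $\alpha$-Lipschitz once $\omega^{1/2}\le\alpha/2$. It satisfies $F_K(0)=0$ and $F_K(\mathbf y_a)=S\mathbf y_a+\mathbf e_a$. So Algorithm \ref{algo} for $F_K$, started at $(x_0,x_0')$, produces $(x_n,x_n')$ for $n\le N_2$. The initial norm is at most $\sqrt2$, and the final norm is at least $K/2$.

\emph{Step 5: a single example.} For $l\ge1$ take $K=4^l$. Replace $F_K$ by $x\mapsto2^{-l}F_K(2^lx)$, and multiply the starting point by $2^{-l}$. Let $F$ be the direct sum of these operators on the Hilbert sum of their spaces. It is monotone and $\alpha$-Lipschitz, and $F(0)=0$. The starting points form a vector of finite norm. Algorithm \ref{algo} acts on each summand separately, and the $l$-th component reaches norm at least $2^{l-1}$.
\end{proof}

Combining the results gives the criterion.

\begin{thm}\label{thm:iff}
Let a scheme have nonzero weights, and let $c_i-c_j\notin\bZ$ for $i\ne j$. The following are equivalent.
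\begin{itemize}
\item[(a)] There is $\bar\alpha>0$ such that Algorithm \ref{algo} converges weakly to a solution for every Hilbert space, every solvable problem \eqref{eq} satisfying (A1) and (A2), every $x_0$, and every $\lambda\in(0,\bar\alpha/L]$.
\item[(b)] Conditions (R) and (W) hold.
\end{itemize}
\end{thm}

\begin{proof}
Theorem \ref{thm:main} shows that (b) implies (a). If (R) fails, Proposition \ref{prop:rot}(i) excludes (a). If (W) fails, then some weight is negative, and Theorem \ref{thm:neg} excludes (a).
\end{proof}

\section{Examples}\label{sec:ex}

The two conditions can be checked by hand. Below, ``converges'' refers to property (a) of Theorem \ref{thm:iff}.

\begin{exam}[One evaluation per step]
Consider
\[
y_n=x_n+\sum_{k=1}^r\delta_k(x_{n-k+1}-x_{n-k}),\qquad x_{n+1}=x_n-\lambda F(y_n),
\]
with $x_k=x_0$ for $k<0$. Here $m=1$, so (W) and the hypotheses of Theorem \ref{thm:iff} hold automatically. We have $G=-1/Z$ and
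\[
\re G(e^{-i\theta})=\sum_{k=1}^r\delta_k\cos k\theta-\tfrac12 .
\]
By \eqref{ZR}, the method converges if and only if this function is positive for all small $\theta\ne0$. In that case it vanishes to order $2s-2$ at $\theta=0$.

For \eqref{peg} with $g=0$ and a constant step, the condition is $\delta>\frac12$. The boundary case $\delta=\frac12$ is the second-order Adams--Bashforth method, and it fails. The third-order Adams--Bashforth method, $(\delta_1,\delta_2)=(\frac{11}{12},-\frac5{12})$, gives $\re G=\frac38\theta^2+O(\theta^4)$. It converges, with $s=2$. Every $s\ge1$ occurs: take $\re G=(1-\cos\theta)^{s-1}-\sigma(1-\cos\theta)^s$, with $\sigma$ chosen so that the mean value is $-\frac12$.
\end{exam}

\begin{exam}[Runge--Kutta methods with positive weights]
For the classical fourth-order method,
\[
b=\Big(\frac16,\frac13,\frac13,\frac16\Big),\qquad |R(iy)|^2=1-\frac{y^6}{72}+\frac{y^8}{576}.
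\]
Theorem \ref{thm:main} does not require distinct abscissae, so the method converges. For fixed $\lambda L\le\bar\alpha$, its worst-case last-iterate residual has exact order $N^{-1/6}$. Every three-stage method of order three has $|R(iy)|^2=1-y^4/12+y^6/36$. If its weights are positive, it converges, with exact order $N^{-1/4}$.
\end{exam}

\begin{exam}[Negative weights]
The scheme
\[
x_{n+1}=x_n-\lambda\Big(2F\big(x_n-\tfrac\lambda2F(x_n)\big)-F(x_n)\Big)
\]
generates the same iterates as the extragradient method \eqref{eg} whenever $F$ is affine. It has $b=(-1,2)$ and $c=(0,\frac12)$. By Theorem \ref{thm:neg}, for every value of $\lambda L$ it has unbounded iterates on some solvable monotone problem.

The fifth-order Dormand--Prince formula \cite{DP}, used with a fixed step, satisfies (R), since $|R(iy)|^2=1-y^6/1800+O(y^8)$. Its fifth stage has weight $-2187/6784$ and abscissa $8/9$, and no other stage has this abscissa modulo one. So Theorem \ref{thm:neg} applies to it as well.
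\end{exam}

\section{Conclusions}\label{sec:con}

An explicit scheme that damps slow rotations and has positive weights converges on all solvable monotone Lipschitz equations when the step is small. This holds however weak the damping is. The order of the damping fixes the last-iterate rate and does not affect the order of the ergodic bound. For schemes with nonzero weights and abscissae distinct modulo one, neither condition can be dropped.

Several questions remain. Our constant $\bar\alpha$ comes from an existence argument, and we have not tried to find the sharp step size for any method. We have not classified schemes with zero weights, apart from Remark \ref{r:first}, or schemes whose negative weights all occur at shared abscissae. The unbounded example is infinite-dimensional. Finally, we treat $g\ne0$ only through a reformulation. It would be useful to have a criterion for multistage schemes that apply the proximal map directly, as \eqref{peg} does.

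\end{document}
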